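# The Complexity of Inverse Alignment from Semi-Random Partial Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse alignment learns substitution scores and gap penalties from examples of correct alignments. With complete examples, it is a linear program that can be solved in polynomial time. Reference alignments, however, are trusted on only some of their columns. With such *partial* examples the problem is not convex, and the standard approach is a local search.

We give an algorithm with a global guarantee. We assume the examples are independent draws from an arbitrary distribution, and that their correct alignments are optimal under some unknown parameter choice. We also assume the annotation has *density* $q$: it reveals each position independently with probability $q$, along with any further positions, which may depend on the alignment in an unknown way. For strings of length $n$ and $p$ parameters, our algorithm runs in time $(np/q)^{O(\log(2/q))}/\epsilon$ and, with any fixed confidence, finds parameters that align a $1-\epsilon$ fraction of new pairs optimally from end to end. This is *polynomial for every constant density*. Conversely, under the Learning with Errors assumption, no algorithm is polynomial in $n$, $p$ and $1/q$. Under its subexponential form, time $(1/q)^{\Omega(\log(1/q)/\log\log(1/q))}$ is needed on instances where $n$ and $p$ are polynomial in $1/q$, which nearly matches our algorithm in that range.

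**Keywords:** Sequence analysis, inverse parametric alignment, partial annotation, supervised learning, semi-random models, linear programming, learning with errors.

## 1 Introduction

An alignment program needs substitution scores and gap penalties, and a principled way to choose them is to fit them to alignments that are known to be correct. Kececioglu and Kim [9] showed that all the parameters can be fitted at once in polynomial time. Their method rests on one observation: the parameter values that make a given alignment optimal form a polyhedron, and an alignment algorithm solves its separation problem.

This observation needs the *whole* alignment, while benchmarks usually vouch for only part of one. The values under which *some* completion of a partial alignment is optimal form a union of exponentially many polyhedra. Good parameters would let us complete the examples, and complete examples would give us good parameters, but we start with neither. Moreover the trusted columns are not a fair sample, since how likely a column is to be annotated depends on the alignment around it.

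We show that this circle can be broken. Suppose the examples are drawn independently, their correct alignments are optimal under common parameter values, and every position has an independent chance $q$ of being annotated. The annotator may then reveal *any* additional columns. Under these assumptions we prove the following.

- The parameters can be learned in polynomial time for every constant $q$, and in quasi-polynomial time when $1/q$ is polynomial (Theorem 3). No margin, bound on the parameter values, or model of the strings is needed.
- Under a standard cryptographic assumption, the dependence on $1/q$ cannot be made polynomial. Under its subexponential form, our exponent is optimal to within a $\log\log(1/q)$ factor when the string length and alphabet size are polynomial in $1/q$ (Theorem 4).

The hard instances have a surprising property. They can be learned in polynomial time if the additional columns are withheld. So revealing more columns, all of them correct, can make learning harder.

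**Related Work.** Gusfield and Stelling [8] introduced inverse alignment. Eppstein [5] studied general inverse parametric optimization through linear programming, and Kececioglu and Kim [9] solved inverse alignment for any number of parameters. Fatemi et al. [6] give tight generalization bounds for inverse optimization from complete examples.

Kim and Kececioglu [10] posed the problem with partial examples. They alternate between completing the examples and solving a linear program, which need not reach a global optimum. Methods for training other structured models from incomplete labels [15, 16] likewise optimize nonconvex objectives locally. Liu and Dietterich [12] bound the number of ambiguously labeled examples needed by empirical risk minimization, but this does not give an efficient algorithm. The worst-case complexity of partial inverse problems is studied in [17]. We know of no earlier polynomial-time guarantee for an unbounded number of alignment parameters under unknown annotation probabilities.

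Several ingredients of our proofs are borrowed. The upper bound uses the linear program of [9], the completion step of [10], and the Occam argument [2]. Training on short inputs before long ones is a known heuristic [14]. Our annotation model follows the semi-random models of Blum and Spencer [1]. The lower bound uses the observation of Klivans and Sherstov [11] that lattice ciphertexts can be decrypted by polynomially many quadratic tests. That an apparently helpful adversary can cause hardness is known for halfspaces with Massart noise [4]. What is new is the staged algorithm with its guarantee, and the recursive construction showing that its cost is nearly unavoidable.

**Overview.** Section 2 defines the problem. Section 3 extends the linear program for complete examples so that it handles ties. Section 4 gives the algorithm and its analysis. Section 5 states the lower bound and encodes ciphertexts as strings, and Section 6 constructs the annotation that completes its proof.

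## 2 Inverse Alignment with Partial Examples

We consider global alignment of a pair $S=(U,V)$ of strings, each of length at most $n$, where $n\ge 2$. An alignment $\mathcal A$ has a *feature vector* $\phi(\mathcal A)\in\mathbb Z^p$ that counts its substitutions of each kind, its gaps, and their total length. Its score, which we maximize, is $w\cdot\phi(\mathcal A)$. Here $w$ lists the substitution scores and the negated gap-open and gap-extension penalties.

We view alignments as paths in a graph with layers $0,1,\dots,|U|+1$. The first and last layers have one vertex each. For $1\le i\le |U|$, a vertex in layer $i$ specifies the column containing the letter $U_i$. Either $U_i$ is substituted by $V_j$, or it is deleted with exactly $j$ letters of $V$ to its left.

An edge joins compatible columns in consecutive layers. It determines the letters inserted between them and the gaps that open there, so features add along edges. There are no parallel edges, and the feature vector of any path has entries in $[0,2n]$.

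A path is *$w$-optimal* if it has the highest score under $w$ among all paths with the same ends. Subpaths of $w$-optimal paths are $w$-optimal, and dynamic programming finds a $w$-optimal path in polynomial time.

**Definition 1 (Partial Examples).** A *source* is a probability distribution on triples $(S,\mathcal A,R)$. Here $\mathcal A$ is a $w^*$-optimal alignment of $S$ for one fixed $w^*\in\mathbb R^p$, and the *mask* $R$ is a set of positions of $U$. The corresponding *partial example* consists of $S$, $R$, and the vertices of $\mathcal A$ in the layers of $R$. □

Ties among $w^*$-optimal alignments may be broken in any way. We call the layers in $R\cup\{0,|U|+1\}$ *known*.

**Definition 2 (Density).** A source has *density* $q\in(0,1]$ if, conditioned on $(S,\mathcal A)$, the mask $R$ can be coupled with a subset $R_0\subseteq R$ that contains each position independently with probability $q$. □

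For instance, it suffices that each position is revealed with probability at least $q$, given $(S,\mathcal A)$ and the status of the earlier positions. Thus revealed positions may cluster into blocks and may favor conserved regions. The learner is not told $R_0$. Note that an annotation that *never* reveals some kind of column has no positive density.

**Definition 3 (Partial Inverse Alignment).** The input to *Partial Inverse Alignment* is $n$, $p$, $q$, numbers $\epsilon,\delta\in(0,1)$, and access to independent partial examples from a source of density $q$. The output is a vector $w$ such that, with probability at least $1-\delta$,
$$\Pr_S\big[\text{every $w$-optimal alignment of $S$ is $w^*$-optimal}\big]\;\ge\;1-\epsilon. \qquad\square$$

This criterion concerns the entire alignment, including its hidden columns. It cannot in general be met by degenerate choices such as $w=0$. Whenever the event holds and $\mathcal A$ is the unique optimum, $w$ recovers $\mathcal A$ exactly.

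The obstacle is computational. Suppose ties are broken by a fixed, known order. The behavior of an aligner then depends only on the signs of $w\cdot z$ for integer vectors $z\in[-2n,2n]^p$, so there are $\exp(O(p^2\log n))$ aligners. One that errs with probability $\epsilon$ contradicts a partial example with probability at least $q\epsilon$. Hence polynomially many examples suffice for an exhaustive search.

## 3 Learning from Complete Fragments

A *fragment* is a path between two vertices in the graph of some pair of strings. We first show how to fit parameters to fragments without creating false ties. We use the following form of the equivalence of separation and optimization.

**Theorem 1 (Optimization from Separation [7, Sections 6.4 and 6.5]).** *Let a nonempty polytope in $\mathbb R^p$ be defined by inequalities with integer coefficients of absolute value at most a known bound $B$. Given a separation algorithm, a vertex maximizing a rational linear objective can be found with a number of steps and separation calls polynomial in $p$, $\log B$, and the size of the objective.* □

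Call $w$ *faithful* if $w\cdot z=0$ implies $w^*\cdot z=0$ for every integer vector $z\in[-2n,2n]^p$. Let
$$\Delta:=p!\,(2n)^p,\qquad M:=4np\Delta,$$
and let $\mathcal W$ be the set of integer vectors in $[-M^p,M^p]^p$. Then $L:=\ln|\mathcal W|=O(p^3\log(np))$.

**Lemma 1 (Fitting Fragments).** *Given $k$ fragments, in time $(k+1)\,\mathrm{poly}(n,p)$ we can find $w\in\mathcal W$ that makes them all optimal. If the fragments are all $w^*$-optimal, then $w$ is faithful.*

*Proof.* Let $C$ be the cone of vectors $x$ such that $x\cdot(\phi(P)-\phi(P'))\ge0$ for every fragment $P$ and every path $P'$ with the same ends. As in [9], we can separate over $C\cap[-1,1]^p$ by computing one optimal path per fragment.

We find vertices $y_1,\dots,y_r$ of this polytope that form a basis for the span of $C$. Given the vertices found so far, compute a basis of their orthogonal complement. Use Theorem 1 to maximize each basis vector and its negation. A positive optimum yields a new independent vertex, and if there is none we are done.

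By Cramer's rule, each $y_i$ can be scaled to an integer vector with entries of absolute value at most $\Delta$. After scaling, output
$$w:=\sum_{1\le i\le r}M^{i-1}y_i\;\in\;C\cap\mathcal W .$$

Suppose $w\cdot z=0$ for an integer vector $z\in[-2n,2n]^p$. The first nonzero integer among the $y_i\cdot z$ would be divisible by $M$, but each has absolute value less than $M$. So all are zero. If the fragments are $w^*$-optimal, then $w^*\in C$ lies in the span of the $y_i$, and hence $w^*\cdot z=0$. □

## 4 Filling Short Holes First

An *interval* $[i,i']$ of layers has *length* $i'-i$. A *hole* is an interval between consecutive known layers. A hole of length 1 contains a single edge, so it can be filled without knowing any parameters. Runs of such holes teach us to fill somewhat longer holes, which yields longer fragments, and so on.

**The Algorithm.** We are given lengths $\ell_0,\dots,\ell_D$ with $\ell_0=1$ and $\ell_D\ge n+1$, and sample sizes $N_1,\dots,N_D$. Start with $w_0=0$, and perform the following for $d=1,\dots,D$.

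1. Draw $N_d$ new partial examples.
2. Fill every hole of length at most $\ell_{d-1}$ with a $w_{d-1}$-optimal path between its known ends. Leave longer holes empty.
3. Apply Lemma 1 to the maximal filled stretches of all these examples, and call the result $w_d$.

The output is $w_D$.

**Analysis.** Say an interval is *$\ell$-pinned* if both its ends are known and every hole inside it has length at most $\ell$. The following theorem assumes nothing about the mask beyond the probability of being pinned.

**Theorem 2 (Learning in Stages).** *Suppose that for each $d\ge1$, conditioned on any $(S,\mathcal A)$, every interval of length at most $\ell_d$ is $\ell_{d-1}$-pinned with probability at least a known $\rho_d>0$. Then for suitable $N_d$, the algorithm meets the criterion of Definition 3 using at most*
$$\frac{\Gamma^D}{\epsilon\,\rho_1\cdots\rho_D},\qquad\text{where }\;\Gamma:=\frac{4D}{\delta}\Big(L+\ln\frac{2D}{\delta}\Big),\tag{1}$$
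*examples, and $\mathrm{poly}(n,p)$ time per example.*

*Proof.* Say $w$ *fails* on an interval of an example if some $w$-optimal path between the vertices of $\mathcal A$ at its ends is not $w^*$-optimal. Let $e_d(w)$ be the probability that $w$ fails on some interval of length at most $\ell_d$. Note that $e_0(w)=0$ for all $w$.

Set $\epsilon_D:=\epsilon$, and for $d=D,\dots,1$ set
$$N_d:=\left\lceil\frac{L+\ln(2D/\delta)}{\rho_d\,\epsilon_d}\right\rceil,\qquad \epsilon_{d-1}:=\frac{\delta}{2DN_d}.$$
Then $1/\epsilon_{d-1}\le\Gamma/(\rho_d\epsilon_d)$ and $\sum_d N_d\le1/\epsilon_0$, which gives (1).

Condition on the stages before $d$, and assume $e_{d-1}(w_{d-1})\le\epsilon_{d-1}$. We show that $e_d(w_d)\le\epsilon_d$ with probability at least $1-\delta/D$. Consider two events on the examples of stage $d$.

- (a) Vector $w_{d-1}$ fails on no interval of length at most $\ell_{d-1}$ in any example.
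- (b) Every $w\in\mathcal W$ with $e_d(w)>\epsilon_d$ fails on an $\ell_{d-1}$-pinned interval in some example.

Event (a) is false with probability at most $N_d\epsilon_{d-1}=\delta/(2D)$.

For (b), fix such a $w$. With probability more than $\epsilon_d$, an example has an interval of length at most $\ell_d$ on which $w$ fails. The first such interval is determined by $(S,\mathcal A)$, so it is pinned with conditional probability at least $\rho_d$. Hence (b) is false with probability at most $|\mathcal W|\exp(-\rho_d\epsilon_dN_d)\le\delta/(2D)$.

Now suppose both events hold. By (a), the path that fills each hole has the same $w^*$-score as the corresponding part of $\mathcal A$. Each fragment therefore has the same ends and the same $w^*$-score as a subpath of $\mathcal A$, and so is $w^*$-optimal. By Lemma 1, $w_d$ is faithful.

Consider any $\ell_{d-1}$-pinned interval of any example. It lies within a fragment. The restriction $P$ of that fragment to the interval joins two vertices of $\mathcal A$, and is optimal under both $w_d$ and $w^*$. Any other $w_d$-optimal path $P'$ with these ends satisfies $w_d\cdot(\phi(P)-\phi(P'))=0$. By faithfulness, $P'$ is $w^*$-optimal as well. So $w_d$ fails on no pinned interval, and (b) gives $e_d(w_d)\le\epsilon_d$.

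By induction, $e_D(w_D)\le\epsilon$ with probability at least $1-\delta$. Since $\ell_D\ge n+1$, this covers the interval spanning the whole alignment. □

Our main algorithmic result follows by choosing the lengths.

**Theorem 3 (Complexity of Partial Inverse Alignment).** *Partial Inverse Alignment at density $q$ can be solved in time*
$$\frac1\epsilon\Big(\frac{np}{q\delta}\Big)^{O(\log(2/q))}.$$
*In particular, it can be solved in polynomial time for every constant $q>0$.*

*Proof.* Adding positions to a mask keeps an interval pinned, so we may compute probabilities using $R_0$. Let $k:=\lceil\ln(2n)\rceil$, $r:=\lceil\log_2(1/q)\rceil$, and $D:=r+2$.

- Take $\ell_1:=k$. An interval of at most this length is 1-pinned if all its layers are known, so we may take $\rho_1=q^{k+1}$.
- For $2\le d\le r+1$, take $\ell_d:=2\ell_{d-1}$. It suffices to know the ends and a midpoint, so we may take $\rho_d=q^3$.
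- Take $\ell_D:=n+1$. Since $\ell_{D-1}\ge k/q$, the interior of an interval contains $\ell_{D-1}$ consecutive positions outside $R_0$ with probability at most $ne^{-k}\le1/2$. The ends are independent of the interior, so we may take $\rho_D=q^2/2$.

Substitute these into (1), noting that $q^{-k}\le(2en)^{\ln(1/q)}$. □

Theorem 2 also applies to masks that have no positive density. Taking $\ell_d=2^d$ gives the following.

**Corollary 1 (Three Columns Suffice).** *Suppose that, conditioned on $(S,\mathcal A)$, every set of at most three positions is revealed with probability at least $\rho$. Then the criterion of Definition 3 can be met in time $\epsilon^{-1}\big(p\log(2n)/(\rho\delta)\big)^{O(\log n)}$.* □

Thus three uniformly random columns per example allow learning in quasi-polynomial time. Note also that Sections 3 and 4 use only a layered graph of polynomial size with polynomially bounded integer features. They apply equally to other path problems, such as Viterbi decoding.

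## 5 Encoding Ciphertexts as Strings

Each stage of the algorithm must be much more accurate than the next, and these factors multiply. We now show that this cost is nearly unavoidable.

The *Learning with Errors* (LWE) problem of Regev [13] has a dimension $m$, a modulus $Q$, and a uniformly random key $s\in\{0,\dots,Q-1\}^m$. A sample is $(a,\;a\cdot s+e \bmod Q)$, where $a$ is uniform modulo $Q$ and $e$ is a random integer error. The task is to distinguish a supply of such samples from a supply of uniform vectors.

The *LWE assumption* states that no randomized polynomial-time algorithm does so with inverse-polynomial advantage. We need it for some polynomially bounded $Q\ge8$ and some efficiently samplable error with $|e|\le Q/8$, such as the usual Gaussian with its negligible tail removed. The *subexponential LWE assumption* states the same for algorithms running in time $2^{m^\beta}$, for some constant $0<\beta<1$.

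Our lower bound holds even if the output need not be a parameter vector. A *learner* receives partial examples and outputs any program for aligning strings. For every source of density $q$, with probability at least $7/8$, this program must return a $w^*$-optimal alignment on at least $7/8$ of new pairs. The learner's time includes one run of its program. Any algorithm for Definition 3 yields a learner.

**Theorem 4 (Lower Bound).** *Under the LWE assumption, no learner runs in time polynomial in $n$, $p$ and $1/q$. Under the subexponential LWE assumption, every learner needs time*
$$(1/q)^{\Omega(\log(1/q)/\log\log(1/q))}$$
*for infinitely many $n$. Both statements hold for sources with $q=n^{-4}$, $p\le n^5$, and integer parameter values of magnitude $n^{O(1)}$.*

The proof occupies this section and the next.

**Ciphertexts.** Let $h:=\lfloor Q/2\rfloor$. To *encrypt* a bit $y$ under key $s$, take an LWE sample and add $yh$ to its last coordinate modulo $Q$. Write the result as $z=(a,c)\in\{0,\dots,Q-1\}^{m+1}$, and define the integer
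$$u(z):=a\cdot s-c+h .$$
Then $u(z)\equiv(1-y)h-e \pmod Q$. Let $K:=mQ$.

If $y=0$, then $u(z)$ is more than $Q/4$ from every multiple of $Q$. If $y=1$, then $u(z)$ is within $Q/8$ of a unique multiple $jQ$, and we call $j$ the *quotient* of $z$. Since $-Q/2<u(z)\le m(Q-1)^2+h$, the quotient lies in $\{0,\dots,K-1\}$.

For $j$ in this range let
$$P_j(z):=Q^2-16\,\big(u(z)-jQ\big)^2 .$$
This integer is positive if $z$ encrypts 1 and has quotient $j$, and it is negative for every other ciphertext.

As $P_j$ is quadratic, it is a sum of $(m+1)^2$ integer *terms*, one for each ordered pair of coordinates of $z$ and depending only on those coordinates. Let $B=m^{O(1)}$ be an integer bounding the absolute value of every $P_j$ and every term, for all keys. Put $\Lambda:=2B+1$.

**Gadgets.** Fix a depth $D$ with $2\le D\le m$, and independent keys $s_1,\dots,s_D$. We build $U$ and $V$ from *sites*, where each site contributes one letter to each string.

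A *gadget* of depth $d$ consists of an opening site and $K+1$ *branches*, named $\bot,0,\dots,K-1$.

- Branch $\bot$ consists of a single closing site.
- Branch $j$ consists of one site for each term of $P_j$, then $m$ *child* gadgets of depth $d+1$, then a closing site. When $d=D$ there are no children.

The opening site comes first in both strings. The branches follow in the listed order in $U$, and in the reverse order in $V$. The components of each branch keep their order in both strings. The two strings consist of one *root* gadget of depth 1.

Each gadget $v$ holds a ciphertext $z_v$ under the key $s_d$ for its depth. In $U$, the letter of a site is simply its name. In $V$ we use a disjoint alphabet. There the letter of a site gives its name and, for a term site, the two coordinates of $z_v$ on which the term depends. Thus $U$ is fixed, and $V$ can be written down from the ciphertexts without the keys.

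Let $n$ be the number of sites. Then
$$m^D\le n\le m^{O(D)},\qquad n\ge Km,\qquad n\ge Q^2 .\tag{2}$$
The alphabet has at most $2n^2$ letters, so $p\le n^5$.

**Scores.** Under $w^*$, both gap penalties are zero. Substituting the two letters of one site scores the *weight* of that site, and every other substitution scores $-1$.

Let $H:=\Lambda^DB+1$. A term site at depth $d$ has weight $H$ plus $\Lambda^d$ times the value of its term under key $s_d$. The closing site of $\bot$ at depth $d$ has weight $\omega_d$, where
$$\omega_D:=(m+1)^2H+1,\qquad \omega_d:=(m+1)^2H+1+m(1+\omega_{d+1}).$$
All other sites have weight 1. Every weight is a positive integer, and by (2) is at most $n^{O(1)}$.

An optimal alignment uses no substitution of score $-1$, so it matches a heaviest set of noncrossing sites. Two sites cross exactly when they lie in different branches of a common gadget. The heaviest set within a gadget therefore takes the opening site and one branch, which we call the gadget's *choice*. At depth $d$ its weight is $1+\omega_d+g(v)$, where
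$$g(v)=\max\Big\{0,\;\max_j\Big(\Lambda^dP_j(z_v)+\sum_{v'\text{ a child in branch }j}g(v')\Big)\Big\}.\tag{3}$$
The value 0 in (3) corresponds to the choice $\bot$.

A *chain* is a sequence of gadgets $v_1,\dots,v_T$, with $0\le T\le D$, where $v_1$ is the root and $v_{d+1}$ is a child of $v_d$. Let $j_d$ be the branch of $v_d$ that contains $v_{d+1}$.

**Lemma 2 (Optimal Choices).** *Suppose the gadgets of a chain hold encryptions of 1, and all others hold encryptions of 0. Then every choice is unique. Gadgets off the chain choose $\bot$, gadget $v_T$ chooses the quotient of its ciphertext, and $v_d$ chooses $j_d$ for $d<T$.*

*Proof.* All descendants of a gadget off the chain are off the chain. By (3) and induction, such a gadget has $g=0$ and strictly prefers $\bot$.

At $v_T$, exactly one numbered branch has positive value, namely the quotient, and $g(v_T)\ge\Lambda^T$. Now suppose $g(v_{d+1})\ge\Lambda^{d+1}$. Then branch $j_d$ of $v_d$ has value at least $\Lambda^{d+1}-\Lambda^dB=\Lambda^d(B+1)$, while every other branch has value at most $\Lambda^dB$. So $v_d$ chooses $j_d$, and $g(v_d)\ge\Lambda^d$. □

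Under the hypothesis of Lemma 2, all optimal alignments match the same sites. We take $\mathcal A$ to be the one that places deletions before insertions after each substitution.

Say a mask *hits* a gadget if it contains the position of one of its sites, including the sites of its descendants. Otherwise it *misses* the gadget. The *trace* of an example is its mask, together with the choices of the gadgets that the mask hits.

**Lemma 3 (What a Mask Reveals).** *The revealed columns of $\mathcal A$ can be computed from the trace, without the keys.*

*Proof.* Consider a revealed site $x$. The trace gives the choices of all gadgets containing $x$, and these determine whether $x$ is matched. If it is, its column is fixed.

Otherwise its column is determined by the last matched site before $x$ in $U$. Let $v$ be the outermost gadget in which $x$ lies in an unchosen branch. If the chosen branch of $v$ precedes $x$ in $U$, that last site is the closing site of the chosen branch. If not, it is the opening site of $v$. □

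## 6 Hiding the Keys with Extra Columns

A mask that hits the last gadget of the chain reveals a quotient, which leaks information about a key. We cancel this leak using examples whose chain is one step longer. In those examples the same gadget is forced by a child into a branch that need not be its quotient. They are $n$ times rarer, but the annotator can reveal their columns more often, while keeping the responsible child hidden.

**The Source.** Fix the keys. The strings of an example are generated as follows.

1. Choose $T\in\{0,\dots,D\}$ with $\Pr[T\ge1]=1/2$ and $\Pr[T\ge d+1\mid T\ge d]=1/n$ for $1\le d<D$.
2. Choose a chain $v_1,\dots,v_T$, taking each $v_{d+1}$ uniformly among the $Km$ children of $v_d$.
3. For each $d\le D$, independently draw an encryption $\zeta_d$ of 1 under $s_d$. For $d\le T$, place $\zeta_d$ in $v_d$. Place independent encryptions of 0 in all other gadgets.

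Write $\pi_d:=\Pr[T=d]$, and note that $\pi_d/\pi_{d+1}\le n$ for $1\le d<D$. Let $q:=n^{-4}$, and let $\mu$ be the distribution of a set containing each position independently with probability $q$. For $1\le d<D$, put
$$\theta_d:=\frac{\pi_d}{\pi_{d+1}}\cdot Km\cdot\frac{1-\mu(\emptyset)}{\mu(\emptyset)}\;\le\;n\cdot n\cdot 2qn\;\le\;1 .$$

To generate the mask, draw $R_0$ from $\mu$ independently. We set $R=R_0$ except in the following case.

> Suppose $R_0=\emptyset$, $T=d+1$ for some $d\ge1$, and the quotient of $\zeta_d$ differs from $j_d$. With probability $\theta_d$, draw $R'$ from $\mu$ conditioned on being nonempty. Set $R=R'$ if $|R'|<m$, $R'$ hits $v_d$, and $v_{d+1}$ is the first child in branch $j_d$ that $R'$ misses.

We call a mask chosen in this way a *decoy*. Since $R\supseteq R_0$ always holds, the source has density $q$.

Call an example *exceptional* if $|R_0|\ge m$, or if $T=D$ and $R_0\neq\emptyset$. This has probability at most
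$$(qn)^m+n^{1-D}\;\le\;2n^{1-D}.\tag{4}$$
The *censored trace* is the empty trace for an exceptional example, and is the trace otherwise.

**Lemma 4 (Cancellation).** *Fix $1\le d\le D$, and fix $s_{d'}$ and $\zeta_{d'}$ for all $d'\ne d$. The joint distribution of the censored trace and the prefix $v_1,\dots,v_{\min(d,T)}$ of the chain is the same for every value of $s_d$ and $\zeta_d$.*

*Proof.* By Lemma 2 and the rule for masks, $s_d$ and $\zeta_d$ matter only through the quotient $j^*$ of $\zeta_d$. A decoy always misses $v_T$. So $j^*$ can affect the censored trace only in two cases:

- (i) $T=d<D$, the set $R_0$ hits $v_d$, and $|R_0|<m$;
- (ii) $T=d+1$ and $R_0=\emptyset$.

For $d=D$ neither case occurs, so assume $d<D$. Fix a gadget $v$ of depth $d$. Let $E$ be the event that $v_d=v$ and one of these cases holds. This event fixes the prefix, and it is determined by the chain and $R_0$. It suffices to show that each trace has a probability within $E$ that does not depend on $j^*$.

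Within $E$, a nonempty trace has a mask $R$ that hits $v$ and has fewer than $m$ positions. It shows some choice $j\ne\bot$ at $v$. At the ancestors of $v$ it shows the branches leading to $v$, and at all other gadgets it hits it shows $\bot$. The trace is therefore determined by the pair $(R,j)$.

If $j=j^*$, this trace arises only from case (i). Its probability is
$$\pi_d\,(Km)^{1-d}\,\mu(R).\tag{5}$$

If $j\ne j^*$, it arises only from a decoy in case (ii). Branch $j$ has $m$ disjoint children and $|R|<m$, so $R$ misses at least one. Gadget $v_{d+1}$ must be the first one it misses. The probability is then
$$\pi_{d+1}\,(Km)^{-d}\cdot\mu(\emptyset)\cdot\theta_d\cdot\frac{\mu(R)}{1-\mu(\emptyset)},$$
which equals (5) by the definition of $\theta_d$.

So no nonempty trace has a probability that depends on $j^*$. The empty trace receives the rest of $\Pr[E]$, so neither does it. □

**Proof of Theorem 4.** We claim that a learner running in time $\tau\le n^{D-2}$ on these sources yields an algorithm for LWE with time $\mathrm{poly}(\tau,n)$ and advantage $\Omega(1/D)$, for all large $m$.

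Consider the following experiment. Choose random keys, and draw $\tau$ training examples and one test example. Give the learner the training strings, with the columns computed from their censored traces by Lemma 3. Run its program on the test strings, stopping everything after $\tau$ steps. Guess that the test example has $T=0$ if and only if the result is an alignment that matches the site of the root's branch $\bot$.

By Lemma 2, the guess is right whenever the result is $w^*$-optimal. By (4), censoring changes some training example with probability at most $2\tau n^{1-D}\le2/n$. So the guess is right with probability at least $(7/8)^2-2/n\ge2/3$.

For $0\le d\le D$, define experiment $\mathcal H_d$ in the same way, with one change. After the examples and their traces are generated, every ciphertext at depth greater than $d$ is replaced by an independent uniform vector, and the strings are written from the result. Then $\mathcal H_D$ is the original experiment. In $\mathcal H_0$, everything the learner sees is independent of the test example's $T$, so the guess is right with probability $1/2$.

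Given a supply of vectors that are either LWE samples or uniform, choose $d\in\{1,\dots,D\}$ at random and proceed as follows.

1. Generate all examples and traces using $D$ keys of our own.
2. Replace the ciphertexts at depths greater than $d$ by uniform vectors.
3. Replace each ciphertext at depth $d$ by a new vector from the supply. If its gadget is on the chain, add $h$ to the last coordinate modulo $Q$.
4. Run the learner as above, and report whether the guess is right.

If the supply is uniform, this is $\mathcal H_{d-1}$.

Suppose instead the supply consists of LWE samples with key $s$, and fix the keys for the other depths. For each example, consider its censored trace, its chain up to depth $d$, and its ciphertexts at depths less than $d$. These data include whether $T=0$. By Lemma 4, their distribution does not depend on the key for depth $d$, and they are independent of $\zeta_d$. Hence in $\mathcal H_d$, conditioned on these data, the ciphertexts at depth $d$ are independent encryptions of 1 on the chain and of 0 off it. That is exactly what Step 3 produces, so we obtain $\mathcal H_d$ with $s_d=s$.

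Averaging over $d$, the advantage is at least $(2/3-1/2)/D$, less a negligible error from sampling with fair coins. This proves the claim.

Now suppose a learner runs in time $(np/q)^c\le n^{10c}$ for an integer constant $c$. Take $D=10c+2$. By (2), $n$ is polynomial in $m$, so the claim contradicts the LWE assumption.

For the second statement, take $D=\lfloor m^{\beta/3}\rfloor$. A learner running in time $n^{D-2}$ would solve LWE in time $2^{O(D^2\log m)}=2^{o(m^\beta)}$. So every learner needs more time than this for infinitely many $m$. Finally, $\log n=\Theta(D\log m)$ gives $D=\Theta(\log n/\log\log n)$, and $1/q=n^4$. □

The same sources reveal any three positions together with probability at least $n^{-12}$. So under subexponential LWE, the exponent in Corollary 1 is also optimal to within a $\log\log n$ factor when $p$ and $1/\rho$ are polynomial in $n$.

**The Role of the Extra Columns.** Without decoys these sources are easy. This follows from the standard analysis of the structured perceptron [3], with importance weights.

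**Proposition 1 (Independent Masks).** *Suppose $R=R_0$, the rate $q$ is known, and $w^*$ is an integer vector with a known bound $W\ge\|w^*\|_2$. Then a learner's guarantee can be met in time polynomial in $n$, $p$, $1/q$ and $W$.*

*Proof.* Start with $w=0$. For each of $N$ examples, compute a $w$-optimal alignment $\mathcal B$ with a fixed aligner. Estimate $\phi(\mathcal A)$ by summing the features of the edges whose ends are both known, each divided by the probability of that event. Add this estimate minus $\phi(\mathcal B)$ to $w$.

Each update has norm at most $8n/q^2$ and conditional mean $z=\phi(\mathcal A)-\phi(\mathcal B)$. Since $w\cdot z\le0$, the final vector has expected squared norm at most $N(8n/q^2)^2$. On the other hand $w^*\cdot z\ge0$ always, and $w^*\cdot z\ge1$ when $\mathcal B$ is not $w^*$-optimal.

By the Cauchy–Schwarz inequality, the expected number of such mistakes is at most $8nW\sqrt N/q^2$. A uniformly random iterate thus has expected error at most $8nW/(q^2\sqrt N)$. Choose $N$ to make this at most $1/64$, and apply Markov's inequality. □

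## 7 Conclusion

When correct alignments are exactly optimal under some parameter choice, such alignments can be learned from independent partial examples in polynomial time at any constant density, however biased the rest of the annotation is. The algorithm fills short holes before long ones and fits new examples at each stage. Its cost is quasi-polynomial in the inverse density, and under subexponential LWE this is nearly the best possible when the string length and alphabet are polynomial in the inverse density. Our sample bounds are for the worst case and far exceed the size of existing benchmarks, and we have not tested the method on biological data.

Several questions remain. Can the $\log\log$ gap between Theorems 3 and 4 be closed? Is there an algorithm with running time $F(q)\,\mathrm{poly}(n,p)$ for some function $F$? With purely independent masks, is time polynomial in $1/q$ possible with no bound on the parameter values? And what can be guaranteed when the reference alignments are only near-optimal?

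## References

1. Blum, A. and J. Spencer. "Coloring random and semi-random $k$-colorable graphs." *Journal of Algorithms* 19:2, 204–234, 1995.
2. Blumer, A., A. Ehrenfeucht, D. Haussler and M.K. Warmuth. "Occam's razor." *Information Processing Letters* 24:6, 377–380, 1987.
3. Collins, M. "Discriminative training methods for hidden Markov models: theory and experiments with perceptron algorithms." Proceedings of the *Conference on Empirical Methods in Natural Language Processing*, 1–8, 2002.
4. Diakonikolas, I., D.M. Kane, P. Manurangsi and L. Ren. "Cryptographic hardness of learning halfspaces with Massart noise." *Advances in Neural Information Processing Systems* 35, 2022.
5. Eppstein, D. "Setting parameters by example." *SIAM Journal on Computing* 32:3, 643–653, 2003.
6. Fatemi, P., H. Maskan, S. Sra and P. Mohajerin Esfahani. "Tight generalization bounds for noiseless inverse optimization." arXiv:2605.08866, 2026.
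7. Grötschel, M., L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
8. Gusfield, D. and P. Stelling. "Parametric and inverse-parametric sequence alignment with XPARAL." *Methods in Enzymology* 266, 481–494, 1996.
9. Kececioglu, J. and E. Kim. "Simple and fast inverse alignment." Proceedings of the 10th *Conference on Research in Computational Molecular Biology*, 441–455, 2006.
10. Kim, E. and J. Kececioglu. "Learning scoring schemes for sequence alignment from partial examples." *IEEE/ACM Transactions on Computational Biology and Bioinformatics* 5:4, 546–556, 2008.
11. Klivans, A.R. and A.A. Sherstov. "Cryptographic hardness for learning intersections of halfspaces." *Journal of Computer and System Sciences* 75:1, 2–12, 2009.
12. Liu, L.-P. and T.G. Dietterich. "Learnability of the superset label learning problem." Proceedings of the 31st *International Conference on Machine Learning*, 2014.
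13. Regev, O. "On lattices, learning with errors, random linear codes, and cryptography." *Journal of the ACM* 56:6, Article 34, 2009.
14. Spitkovsky, V.I., H. Alshawi and D. Jurafsky. "From baby steps to leapfrog: how 'less is more' in unsupervised dependency parsing." Proceedings of *NAACL-HLT*, 2010.
15. Tsuboi, Y., H. Kashima, S. Mori, H. Oda and Y. Matsumoto. "Training conditional random fields using incomplete annotations." Proceedings of the 22nd *International Conference on Computational Linguistics*, 2008.
16. Yu, C.-N.J. and T. Joachims. "Learning structural SVMs with latent variables." Proceedings of the 26th *International Conference on Machine Learning*, 2009.
17. "On the complexity of partial inverse problems." arXiv:2612.35701, 2026.
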